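\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\SA}{\textsc{SA}}
\newcommand{\LNP}{\textsc{LNP}}
\newcommand{\PHP}{\textsc{PHP}}
\newcommand{\PC}{\mathrm{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pat}[1]{\langle #1\rangle}

\title{Complexity gaps for Sum-of-Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity gap of the Lasserre (Sum-of-Squares) refutation system on contradictions generated from a first-order sentence. If the sentence does not use equality, then the rank is constant when the sentence has no model and $n^{\Omega(1)}$ when it has one. In the binary encoding the alternatives are $O(\log n)$ and $\Omega(\log^2 n/\log\log n)$, and the latter bound is optimal. If the sentence may use equality, there is still a gap, but a far narrower one: the rank is either bounded or $\Omega(\log\log\log n/\log\log\log\log n)$, and some sentence has exactly this rank. For Sherali-Adams (\SA) with unique witnesses, the corresponding threshold is exactly $\log\log n/\log\log\log n$. We also correct two published rank bounds for the Least Number Principle, and give formulae of constant Lasserre rank that require linear rank in \SA+Squares.
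\end{abstract}

\section{Introduction}

A CNF formula can be read as a system of linear inequalities in $0/1$ variables, and refuted by tightening the real relaxation of this system until nothing is left. The Sherali-Adams system (\SA) \cite{SA} does this with linear programs, and the Lasserre or Sum-of-Squares system \cite{Lasserre} does it with semidefinite programs. Between them lies \SA+Squares \cite{DGM}, the static LS$_+$ of \cite{GHP}. The basic measure in all three is \emph{rank}, which is essentially the degree of a refutation.

Many of the standard hard formulae come from a first-order sentence with no finite models, the $n$th formula asserting that there is a model of size $n$. A \emph{complexity gap} theorem says that every such family is either very easy or very hard. The first was proved by Riis for treelike Resolution \cite{Riis}, where the hard sentences are those with an infinite model. Dantchev and Martin \cite{DM} proved that the same criterion separates constant from polynomial rank in \SA.

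The criterion does not survive the addition of squares. The (negated) Pigeonhole Principle, \PHP, and Least Number Principle, \LNP, both have infinite models. Yet the first has constant rank in \SA+Squares \cite{GHP} and the second has linear rank \cite{DGM}. Dantchev, Ghani and Martin \cite{DGM} drew attention to this contrast, and also to the effect of the encoding. A witness to an existential quantifier may be asserted by a big disjunction (the \emph{unary} encoding), required in addition to be unique (the \emph{functional} encoding, their encoding with equalities), or written in $\log n$ bits (the \emph{binary} encoding). Their examples raise the question of what is true for an arbitrary principle, and in particular whether Sum-of-Squares has a gap at all.

In this paper we show that it does, and that the width of the gap depends on whether the sentence uses equality, as \PHP\ does and \LNP\ does not. Write
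\[ \lambda(x)=\frac{\log x}{\log\log x}. \]
We first prove that Riis's criterion is exactly right for equality-free sentences (Theorem~\ref{thm:free}). Every such sentence with a model requires Lasserre rank $n^{\Omega(1)}$ in the unary encoding, $\Omega(\lambda(n))$ in the functional encoding and $\Omega(\lambda(n)\log n)$ in the binary encoding. The last two bounds are attained, already in \SA\ (Theorem~\ref{thm:list}). Any sentence with an infinite model, \PHP\ included, therefore becomes hard for Lasserre once equality is replaced by a congruence relation.

We continue with arbitrary sentences. Here the Lasserre rank is either bounded or $\Omega(\lambda(\log\log n))$, and the \SA\ rank of the functional encoding is either bounded or $\Omega(\lambda(\log n))$ (Corollary~\ref{cor:gap}). These thresholds are not artefacts of the proof: each is the exact rank of an explicit sentence with no finite models (Theorem~\ref{thm:tight}). Table~\ref{tab:gaps} collects the results.

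Finally, it is asked in \cite{DGM} whether the quadratic separation in rank between \SA+Squares and Lasserre can be made exponential. We separate them by constant against linear rank (Theorem~\ref{thm:sep}).

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & equality-free & \multicolumn{2}{c|}{arbitrary sentences}\\
encoding & all three systems & \SA & \SA+Squares, Lasserre\\
\hline
unary & $n^{\Theta(1)}$ & $n^{\Theta(1)}$ \cite{DM} & $\lambda(\log\log n)$\\
functional & $\lambda(n)$ & $\lambda(\log n)$ & $\lambda(\log\log n)$\\
binary & $\lambda(n)\log n$ & & \\
\hline
proved in & Theorems \ref{thm:free}, \ref{thm:list} & \multicolumn{2}{c|}{Corollary \ref{cor:gap}, Theorem \ref{thm:tight}}\\
\hline
\end{tabular}
\caption{The least possible rank on the hard side of each gap. On the easy side the rank is $O(1)$, or $O(\log n)$ in the binary encoding.}
\label{tab:gaps}
\end{table}

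\subsection{Related Work}

Gap theorems are also known for Resolution on relativised principles \cite{DR}, and for Nullstellensatz and Polynomial Calculus \cite{RiisPC,Riis26}. Sum-of-Squares refutations of first-order principles are studied in Ghani's thesis \cite{Ghani}. For the ordering principle, Potechin \cite{PotOrd} proved that the Lasserre degree is $n^{1/2\pm o(1)}$. Theorem~\ref{thm:free} extends the polynomial lower bound, with a worse exponent, to every satisfiable equality-free sentence.

Several ingredients are borrowed. Valuations are drawn from an infinite model in \cite{DM}, and exchangeable random models are the subject of \cite{AFP}. Extending a counting formula beyond the range where it counts anything is the method of Grigoriev \cite{Grigoriev} and Potechin \cite{PotStory}. The reduction of a symmetric semidefinite program to a size independent of $n$ is from \cite{RSST}; Lemma~\ref{lem:sym} is a weak form of \cite[Theorem 4.1]{PotStory}. Repeated squaring and the Cauchy-Schwarz step in Section~\ref{sec:general} are familiar from \cite{ODonnell,Berkholz}.

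Our results contradict the claims that \LNP\ has \SA\ rank at most $2$ in the functional encoding and at most $2\log n$ in the binary encoding (\cite[Theorem 8, Corollary 9]{DGM}, repeated as \cite[Theorem 7.2, Corollary 7.3]{DGGM}). We locate the error after Corollary~\ref{cor:lnp}.

\section{Preliminaries}

Let $[n]=\{1,\ldots,n\}$ and $(x)_k=x(x-1)\cdots(x-k+1)$. Implicit constants may depend on the principle under discussion.

A \emph{principle} $\PC$ has a finite relational signature, in which some symbols are called \emph{Skolem} symbols. Its axioms are $\forall\mathbf x\exists w\,S(\mathbf x,w)$ for each Skolem symbol $S$, together with finitely many universally quantified clauses in which Skolem symbols occur only negatively. It is \emph{equality-free} if $=$ does not occur in the clauses. We let $r\geq1$ bound the arities of its symbols.

A sentence $\forall\mathbf x\exists w\,\varphi$ takes this form when we write $S(\mathbf x,w)\to\varphi$, as in \cite{DGM}. So does a universal sentence with function symbols, when we give each function a Skolem symbol for its graph and name each subterm by a variable. Thus every first-order sentence yields a principle, and equality-free sentences yield equality-free principles. We write $f_S$ for the function that goes with $S$.

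The propositional variables are the atoms $R(\mathbf a)$ with arguments from $[n]$. Each instance $l_1\vee\ldots\vee l_t$ of a clause, with its equalities evaluated, gives the axiom $l_1+\ldots+l_t-1\geq0$. We also count $1\geq0$ as an axiom. The \emph{unary encoding} adds $\sum_wS(\mathbf a,w)-1\geq0$, and the \emph{functional encoding} adds the reverse inequality as well. In the \emph{binary encoding}, $n$ is a power of two and the witness for $(S,\mathbf a)$ is a string of $\log n$ variables. The literal $\overline{S(\mathbf a,w)}$ is replaced by the disjunction saying that this string differs from $w$.

Polynomials are always reduced by $x^2=x$, and $\overline x=1-x$. A \emph{term} is a product of literals. A \emph{valuation of rank $d$} is a linear map $v$ from polynomials to $\mathbb R$ such that $v(1)=1$ and $v(pq)\geq0$ for all axioms $q\geq0$ and all permitted multipliers $p$.
\begin{itemize}
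\item In \SA, $p$ is a term with at most $d$ literals.
\item In \SA+Squares, for $q=1$ we also permit $p=g^2$ with $\deg g\leq d$.
\item In Lasserre, we permit $p=g^2$ with $\deg g\leq d$ for every $q$.
\end{itemize}
Since terms are their own squares, the systems increase in strength. The \emph{rank} of a formula is the least $d$ for which no valuation exists. By the usual duality (see e.g.\ \cite[Theorem 2]{AH}), this is the least degree of a refutation, up to a constant factor.

The \emph{violation} $V$ of a clause is the product of the negations of its literals. If $q\geq0$ is the axiom for the clause, then $Vq=-V$, so a valuation vanishes on all low-degree multiples of $V$. Conversely, $q+V$ is a non-negative combination $\sum c_TT$ of terms in the variables of the clause, so
\begin{equation}\label{eq:clause}
g^2q=\textstyle\sum_Tc_T(gT)^2-g^2V .
\end{equation}
Hence a map that is non-negative on squares and vanishes on multiples of $V$ satisfies the Lasserre condition for $q$. The loss in rank is at most the width of the clause.

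A \emph{cell} is either a non-Skolem atom or a pair $(S,\mathbf a)$. Let $\Omega_n$ be the set of assignments that give each $(S,\mathbf a)$ exactly one witness. It is a product over the cells.

\begin{lem}\label{lem:cells}
Suppose that $v$ vanishes on $G\cdot(\sum_wS(\mathbf a,w)-1)$ for $\deg G\leq d-1$, and on $G\cdot S(\mathbf a,w)S(\mathbf a,w')$ for $w\neq w'$ and $\deg G\leq d-2$. Then, for $\deg P\leq d$, the value $v(P)$ depends only on the function that $P$ defines on $\Omega_n$. Every \SA\ valuation of rank $d$ for the functional encoding satisfies the hypothesis.
\end{lem}
\begin{proof}
Use the first identity to eliminate the variables $S(\mathbf a,n)$, and the second to delete monomials with two variables from one cell. The remaining monomials are linearly independent on $\Omega_n$. For the last claim, lifting the equation for $(S,\mathbf a)$ by $T\,S(\mathbf a,w)$ gives $\sum_{w'\neq w}v(T\,S(\mathbf a,w)S(\mathbf a,w'))=0$, and each summand is non-negative.
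\end{proof}

This lets us prove upper bounds by reasoning locally. For a quantifier-free sentence $\theta$, with function symbols and with parameters from $[n]$, let $[\theta]$ be its indicator on $\Omega_n$. The \emph{size} of $\theta$ is its number of distinct subterms and atoms, and a decision tree can evaluate $\theta$ by querying at most that many cells. If $v$ is an \SA\ valuation for the functional encoding whose rank is a large enough multiple of $b$, then the following hold.
\begin{enumerate}
\item[(L1)] $v$ is non-negative on every non-negative function computed by a decision tree of depth $O(b)$. Indeed, such a function is a non-negative combination of terms.
\item[(L2)] If $\theta$ has size $O(b)$ and contradicts instances of the axioms of total size $O(b)$, then $v(G[\theta])=0$ for all $G$ of degree $O(b)$. Indeed, evaluating $\theta$ and the instances writes $[\theta]$ as a sum of terms that each contain a violation.
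\end{enumerate}

Finally, we need to exploit the symmetry of the unary and functional encodings.

\begin{lem}\label{lem:sym}
Let $\Gamma$ be the group of permutations of $[n]$ that fix a set $X_0$ pointwise. Let $W$ be a $\Gamma$-invariant space spanned by monomials of degree at most $d$, with a $\Gamma$-invariant symmetric bilinear form $B$. If $B$ is not positive semidefinite, then there are a set $X$ of at most $rd$ elements and a $g\in W$ such that $B(g,g)<0$ and $g$ is invariant under the permutations that fix $X_0\cup X$ pointwise.
\end{lem}
\begin{proof}
Take the monomials to be orthonormal. The orthogonal projection onto the sum of the negative eigenspaces of $B$ commutes with $\Gamma$. Some monomial has a non-zero projection $g$. Let $X$ be the set of elements that this monomial mentions.
\end{proof}

For $k\geq rd$, a \emph{pattern} is a conjunction $\psi$ of at most $d$ atoms, without equality, in the variables $x_1,\ldots,x_k,y_1,\ldots,y_k$. There are $2^{O(d\log d)}$ patterns when $k=O(d)$. Put
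\[ \pat\psi=\textstyle\sum_{\mathbf b\in[n]^k}\psi(1,\ldots,k,\mathbf b). \]
For $n\geq2k$, these span the polynomials of degree at most $d$ that are invariant under the permutations fixing $[k]$ pointwise. To see this, note that the sum of an orbit of monomials is a multiple of a sum as above, restricted to those $\mathbf b$ with distinct entries outside $[k]$. Inclusion-exclusion removes the restriction by identifying variables, which never increases the number of Skolem atoms.

\section{The lower bound for equality-free principles}

In this section $\PC$ is equality-free and has a model. Let $H$ be the set of ground terms over the symbols $f_S$ and one extra constant. We call its elements \emph{labels}. Choose Skolem functions, and a value for the constant, in a model of $\PC$. Pull the non-Skolem relations back to $H$, and interpret each $S$ as the graph of $f_S$. Since the clauses have no equality and no positive Skolem literals, $H$ is a model of $\PC$.

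The idea is as follows. We pretend that $[n]$ has $n\mu(h)$ elements of each label $h$, for some measure $\mu$. One element of each label is marked, and it serves as the witness whenever that label is called for. This is nonsense when $\mu(h)=0$, since there are then $-1$ unmarked elements of label $h$. We choose $\mu$ at random so that this negative contribution is outweighed by other measures, in which $h$ is plentiful.

\subsection{The valuation for one measure}

Let $\mu$ be a finitely supported probability measure on $H$. Given finite sets $D\subseteq X$ and a labelling $\ell:X\to H$, put $\omega_D(\ell)=0$ if $\ell$ is not injective on $D$, and otherwise
\[ \omega_D(\ell)=\prod_{h\in H}\big(n\mu(h)-\delta_h\big)_{k_h},\qquad \delta_h=|\ell^{-1}(h)\cap D|,\quad k_h=|\ell^{-1}(h)\setminus D|. \]
This is a polynomial in the numbers $n\mu(h)$, $h\in\ell(X)$. Suppose we replace these by positive integers, and take a set with that many points of each label, one of them marked. Then $\omega_D(\ell)$ counts the label-preserving injections of $X$ into this set that send $D$ to marked points.

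An element or variable is \emph{pinned} in a conjunction of atoms if it is the last argument of one of its Skolem atoms. For a monomial $M$ that mentions only elements of $X\subseteq[n]$, and whose set of pinned elements is $D$, define
\[ v_\mu(M)=\frac1{(n)_{|X|}}\sum_{\ell:X\to H,\ H\models M(\ell)}\omega_D(\ell). \]

An \emph{extension of length $j$} of a set $A\subseteq H$ is obtained by adding, at most $j$ times, a label $f_S(\mathbf h)$ whose arguments are already present. The following is seen by adding labels in order of their depth as terms.
\begin{enumerate}
\item[($\dagger$)] Suppose a labelling makes true a conjunction with at most $j$ Skolem atoms, and each label used is in $A$ or is the label of something pinned. Then all the labels used lie in one extension of $A$ of length $j$.
\end{enumerate}
If $\omega_D(\ell)\neq0$ then ($\dagger$) applies with $A$ the support of $\mu$, so the sum defining $v_\mu(M)$ is finite. It does not depend on $X$, because adding an element to $X$ and summing over its label multiplies $\omega_D(\ell)$ by $\sum_h(n\mu(h)-\delta_h-k_h)=n-|X|$. The map $v_\mu$ is invariant under permutations of $[n]$, and $v_\mu(1)=1$.

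\begin{lem}\label{lem:axioms}
The map $v_\mu$ vanishes on all multiples of violations, and it satisfies the hypothesis of Lemma~\ref{lem:cells} up to degree $n/r$.
\end{lem}
\begin{proof}
Let $M$ be a monomial and $V$ a violation. No Skolem atom is negated in $V$, so all monomials in the expansion of $MV$ have the same pinned set. Evaluate them with the same $X$. Each $\ell$ then contributes $\omega_D(\ell)$ times the truth value of $MV$ in $H$, which is $0$. Next, $v_\mu(M\,S(\mathbf a,w)S(\mathbf a,w'))=0$ for $w\neq w'$, as $w$ and $w'$ are pinned and must have the same label.

It remains to show that $\sum_wv_\mu(M\,S(\mathbf a,w))=v_\mu(M)$ when $M$ and $\mathbf a$ mention only elements of a set $X$ with $|X|<n$. Fix an $\ell$ that satisfies $M$ and is injective on $D$. The label of $w$ must be $h=f_S(\ell(\mathbf a))$. If $\delta_h=1$, then only the element of $D$ with label $h$ can serve as $w$, and it contributes $\omega_D(\ell)$. If $\delta_h=0$, put $N=n\mu(h)$. Each of the $k_h$ choices of $w$ within $X$ changes the factor $(N)_{k_h}$ to $(N-1)_{k_h-1}$. The $n-|X|$ choices outside $X$ together change it to $(N-1)_{k_h}$. Now $k_h(N-1)_{k_h-1}+(N-1)_{k_h}=(N)_{k_h}$.
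\end{proof}

Fix integers $1\leq e\leq d$ and put $k=rd$. For the rest of the construction, patterns have at most $e$ Skolem atoms. Let $I(\psi)$ be the set of those $i$ for which $x_i$ is pinned in $\psi$, and let $u(\psi)$ be the number of unpinned $y_j$.

Give $\mathbf x$ the labels $\ell\in H^k$ and give the unpinned $y_j$ independent labels from $\mu$. Let $F_\psi(\ell,\mu)$ be the probability that the pinned $y_j$ can then be labelled so as to make $\psi$ true in $H$. By induction on depth, they can be so labelled in at most one way. We set $F_\psi(\ell,\mu)=0$ if $\ell$ is not injective on $I(\psi)$. Note that $F_\psi$ is a polynomial of degree at most $k$ in $\mu$.

\begin{lem}\label{lem:product}
If $n\geq3k$, then
\[ (n)_k\,v_\mu\big(\pat\psi\pat{\psi'}\big)=n^{u(\psi)+u(\psi')}\sum_{\ell\in H^k}\omega_{I(\psi)\cup I(\psi')}(\ell)\,F_\psi(\ell,\mu)F_{\psi'}(\ell,\mu). \]
\end{lem}
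\begin{proof}
Rename the $y$-variables of $\psi'$ apart from those of $\psi$. Group the monomials of $\pat\psi\pat{\psi'}$ by the partition $\pi$ that records which of the $3k$ variables receive the same element. The $x_i$ lie in distinct blocks, and a partition with $k+j$ blocks occurs $(n-k)_j$ times.

The left-hand side is therefore a sum over the labellings $\ell^*$ of all $3k$ variables that satisfy $\psi\wedge\psi'$. The summand is the sum, over those $\pi$ on whose blocks $\ell^*$ is constant, of the weight $\omega$ of the induced labelling of the blocks. Here a block is pinned if it contains a pinned variable.

When the numbers $n\mu(h)$ are replaced by positive integers, this summand counts the label-preserving maps that are injective on $\mathbf x$ and send pinned variables to marked points. So it equals
\[ \omega_{I(\psi)\cup I(\psi')}(\ell^*(\mathbf x))\prod_{y\text{ unpinned}}n\mu(\ell^*(y)). \]
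This is an identity between polynomials, so it holds for all values of the $n\mu(h)$. Now sum over $\ell^*$.
\end{proof}

\subsection{Choosing the measure}

For a finite non-empty $A\subseteq H$, let $\Delta(A)$ be the simplex of probability measures on $A$. We write $\E_A$ for the average over a uniformly chosen $\mu\in\Delta(A)$.

\begin{lem}\label{lem:simplex}
Let $h\in A$ and $|A|\leq m$. Let $P$ be a polynomial of degree at most $m$ that is non-negative on $\Delta(A)$, and put $K=2^{10}m^4$. Then
\begin{enumerate}
\item[(a)] $\max_{\Delta(A)}P\leq2(4m^2)^{|A|}\,\E_AP$;
\item[(b)] $\E_AP\leq K\,\E_A[\mu(h)P]$;
\item[(c)] $\E_{A\setminus\{h\}}P\leq K\,\E_AP$, if $|A|\geq2$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $Q$ be a non-negative polynomial of degree at most $j$ on $[0,1]$, with maximum $M$. Markov's inequality for derivatives gives $|Q'|\leq2j^2M$, so $Q\geq M/2$ within distance $1/(4j^2)$ of a maximum point.

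For (a), apply this along the segments from a maximum point of $P$. Then $P$ is at least half its maximum on a copy of $\Delta(A)$ scaled by $1/(4m^2)$.

For (b) and (c) we may assume $|A|\geq2$. A uniform $\mu$ puts mass $p$ on $h$ and mass $(1-p)\mu'$ elsewhere. Here $\mu'$ is uniform in $\Delta(A\setminus\{h\})$ and, independently, $p$ has density $(|A|-1)(1-p)^{|A|-2}$. Let $Q(p)$ be this density times the average of $P$ over $\mu'$. It has degree at most $2m$, so $Q\geq M/2$ on an interval of length $1/(16m^2)$. Hence
\[ M/K\leq\textstyle\int_0^1pQ(p)\,dp=\E_A[\mu(h)P]\leq\E_AP. \]
Finally, $\E_AP=\int_0^1Q\leq M$ and $\E_{A\setminus\{h\}}P\leq Q(0)\leq M$.
\end{proof}

For $I\subseteq[k]$, let $U_I$ be the span of the functions $F_\psi$ with $I(\psi)=I$. For $F\in U_I$, put
\[ N_A(F)=\E_A\sum_{\ell\in H^k}F(\ell,\mu)^2\prod_{i\notin I}\mu(\ell_i). \]
The sum is finite by ($\dagger$). We first show that a few small sets $A$ detect everything that $F$ does on the infinite model.

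\begin{lem}\label{lem:start}
There is a non-empty family $\mathcal A$ of $2^{O(d\log d)}$ sets of at most $2k$ labels such that, for all $I$ and all $F\in U_I$,
\[ \sup_{\ell,\mu}F(\ell,\mu)^2\leq2^{O(d\log d)}\max_{A\in\mathcal A}N_A(F). \]
\end{lem}
\begin{proof}
By definition, $F_\psi(\ell,\mu)$ is the mean of a $0/1$ function of $(\ell,\mathbf z)$, where $\mathbf z$ consists of $k$ independent samples from $\mu$. Let $G_\psi(\ell,\mathbf z)$ be this function averaged over the orderings of $\mathbf z$. Any $F\in U_I$ is then the mean of a linear combination $G$ of the $G_\psi$, and $\sup|F|\leq\sup|G|$.

As $(\ell,\mathbf z)$ varies, the vector $(G_\psi(\ell,\mathbf z))_{I(\psi)=I}$ takes finitely many values. Choose among them a basis of their span with maximal volume. By Cramer's rule, each of the vectors is a combination of the basis with coefficients in $[-1,1]$. Hence $\sup|G|\leq2^{O(d\log d)}|G(\ell,\mathbf z)|$ at one of the points $(\ell,\mathbf z)$ that gave the basis. Let $\mathcal A$ consist of the sets of entries of these points, for all $I$.

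Let $(\ell,\mathbf z)$ be such a point and $A$ its set of entries. Writing $\mu_J$ for the empirical measure of $(z_j)_{j\in J}$, polarisation gives
\[ k!\,G(\ell,\mathbf z)=\sum_{\emptyset\neq J\subseteq[k]}(-1)^{k-|J|}|J|^kF(\ell,\mu_J). \]
So $|G(\ell,\mathbf z)|\leq(2k)^k\max_{\mu\in\Delta(A)}|F(\ell,\mu)|$. Now apply Lemma~\ref{lem:simplex} to $F(\ell,\cdot)^2$ with $m=3k$, using (a) once and then (b) for each $\ell_i$ with $i\notin I$.
\end{proof}

We can now choose the measure. Pick $A_0$ uniformly from $\mathcal A$, and pick $A_{t+1}$ uniformly among the extensions of $A_t$ of length $2e$. Independently, pick a time $t\in\{0,\ldots,d^2\}$, with probability $p_t=2^{-t-1}$ for $t<d^2$ and $p_{d^2}=2^{-d^2}$. Put $A=A_t$ and take $\mu$ uniformly from $\Delta(A)$. Let $\E$ denote expectation over all these choices, and define
\[ v=\E\,v_\mu,\qquad\|F\|^2=\E\,N_A(F). \]
All the sets $A_t$ and their extensions have size at most $m=3k+2e(d^2+1)$. Each $A_t$ has at most $L=d^{O(e)}$ extensions of length $2e$. We take $K=2^{10}m^4=d^{O(1)}$, and say that $\ell\in H^k$ is \emph{near} $A$ if its entries lie in one extension of $A$ of length $2e$.

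\begin{lem}\label{lem:compare}
Let $d$ be large enough and put $\Lambda=3LK^{2e}$. For $I\subseteq D\subseteq[k]$ and $F\in U_I$,
\[ \E\sum_{\ell\text{ near }A}F(\ell,\mu)^2\prod_{i\notin D}\mu(\ell_i)\leq\Lambda K^{|D\setminus I|}\,\|F\|^2. \]
\end{lem}
\begin{proof}
Suppose first that $t<d^2$. Let $A'$ be an extension of $A_t$ that contains the entries of $\ell$. The summand is a non-negative polynomial of degree at most $3k$ on $\Delta(A')$. Apply Lemma~\ref{lem:simplex}(c) at most $2e$ times, to pass from $\E_{A_t}$ to $\E_{A'}$. Then apply (b) to insert the factors $\mu(\ell_i)$ for $i\in D\setminus I$. Summing over $\ell$ and $A'$, the contribution of $A_t$ is at most
\[ K^{2e+|D\setminus I|}\sum_{A'}N_{A'}(F)\leq LK^{2e+|D\setminus I|}\,\E\big[N_{A_{t+1}}(F)\mid A_t\big]. \]
Since $p_t\leq2p_{t+1}$, the times $t<d^2$ contribute at most $2LK^{2e+|D\setminus I|}\|F\|^2$ in all.

The time $t=d^2$ contributes at most $2^{-d^2}Lm^k\sup F^2$. Each member of $\mathcal A$ is chosen as $A$ with probability at least $1/(2|\mathcal A|)$. By Lemma~\ref{lem:start}, this contribution is therefore at most $2^{-d^2+O(d\log d)}\|F\|^2\leq\|F\|^2$.
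\end{proof}

The next lemma is the heart of the lower bound. Skolem atoms cost exponentially in it, but all other atoms cost only polynomially.

\begin{lem}\label{lem:psd}
There is a constant $c$ such that the following holds whenever $d\geq c$, $1\leq e\leq d$ and $n\geq d^{ce}$. If every monomial of $g$ has at most $d$ atoms, of which at most $e$ are Skolem, then $v(g^2)\geq0$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:sym} we may assume that $g$ is a linear combination of the $\pat\psi$. By Lemma~\ref{lem:product} there are then $F_I\in U_I$ with
\[ (n)_k\,v(g^2)=\sum_{I,I'}\E\sum_\ell\omega_{I\cup I'}(\ell)\,F_I(\ell,\mu)F_{I'}(\ell,\mu). \]
When $\ell$ is injective on $I\cup I'$, we have
\[ \omega_{I\cup I'}(\ell)=\prod_{i\notin I\cup I'}\big(n\mu(\ell_i)-c_i\big), \]
where $c_i\leq k$ is the number of $j$ such that $\ell_j=\ell_i$ and either $j\in I\cup I'$ or $j<i$. Expand this product. The resulting contributions are indexed by triples $(I,I',D)$ with $D\supseteq I\cup I'$, where we take $n\mu(\ell_i)$ for $i\notin D$ and $-c_i$ for $i\in D\setminus(I\cup I')$.

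Put $a_I=n^{(k-|I|)/2}\|F_I\|$. The triple $(I,I,I)$ contributes exactly $a_I^2$. For any other triple, let $u=|D\setminus I|+|D\setminus I'|\geq1$.

We claim that only those $\ell$ near $A$ contribute. If $\ell$ contributes, then $F_\psi(\ell,\mu)F_{\psi'}(\ell,\mu)\neq0$ for some patterns with $I(\psi)=I$ and $I(\psi')=I'$. So $\ell$ extends to a labelling that satisfies $\psi\wedge\psi'$, in which the unpinned $y$-variables have labels in $A$. For $i\notin D$ we have $\ell_i\in A$ too. For $i\in D\setminus(I\cup I')$ we have $c_i\neq0$, so $\ell_i$ repeats a pinned label or an earlier label. The claim now follows from ($\dagger$).

There are at most $u/2$ factors $c_i$. By Cauchy-Schwarz and Lemma~\ref{lem:compare}, the contribution of the triple has absolute value at most
\[ k^{u/2}\,n^{k-|D|}\,\Lambda K^{u/2}\,\|F_I\|\,\|F_{I'}\|=\Lambda\,(kK/n)^{u/2}\,a_Ia_{I'}. \]
Given $I$ and $u$, there are at most $(2k)^u$ triples, since the sets $D\setminus I$ and $D\setminus I'$ determine the triple. Using $a_Ia_{I'}\leq(a_I^2+a_{I'}^2)/2$, we obtain
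\[ (n)_k\,v(g^2)\geq\Big(1-\Lambda\sum_{u\geq1}(4k^3K/n)^{u/2}\Big)\sum_Ia_I^2. \]
This is non-negative once $n\geq16\Lambda^2k^3K$, and the latter quantity is $d^{O(e)}$.
\end{proof}

\subsection{The three encodings}

\begin{thm}\label{thm:free}
Let $\PC$ be an equality-free principle.
\begin{enumerate}
\item If $\PC$ has no model, then its \SA\ rank is $O(1)$ in the unary and functional encodings, and $O(\log n)$ in the binary encoding.
\item If $\PC$ has a model, then its Lasserre rank is $n^{\Omega(1)}$ in the unary encoding, $\Omega(\lambda(n))$ in the functional encoding, and $\Omega(\lambda(n)\log n)$ in the binary encoding.
\end{enumerate}
\end{thm}
\begin{proof}
Part 1 is as in \cite{DM}. By Herbrand's theorem, finitely many ground instances of the Skolemised clauses are contradictory. Given an \SA\ valuation, a term of positive value can be extended to another by deciding an atom or by choosing a witness. After $O(1)$ steps we have evaluated all the instances, and so reached a term of positive value that contains a violation. This is impossible.

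Replacing each $S(\mathbf a,w)$ by the term that spells out $w$ turns a binary \SA\ valuation of rank $(d+O(1))\log n$ into a functional one of rank $d$, as in \cite[Lemma 1]{DGM}. This gives the bound for the binary encoding. We turn to Part 2, noting that $v$ inherits the conclusions of Lemma~\ref{lem:axioms}.

\emph{Functional encoding.} Take $e=d=\Omega(\lambda(n))$ in Lemma~\ref{lem:psd}. By Lemma~\ref{lem:axioms} and (\ref{eq:clause}), $v$ is a Lasserre valuation of rank $d-O(1)$.

\emph{Unary encoding.} Form a new principle by making each $S$ a non-Skolem symbol, and adding a Skolem symbol $S'$ with the clause $S'(\mathbf x,w)\to S(\mathbf x,w)$. It is equality-free and has a model. Apply Lemma~\ref{lem:psd} to it with $e=1$ and $d=n^{\Omega(1)}$. The clauses of $\PC$ are again handled by (\ref{eq:clause}). If $g$ is a polynomial of degree at most $d-2$ in the original variables, then Lemma~\ref{lem:axioms} gives
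\[ v\Big(g^2\big(\textstyle\sum_wS(\mathbf a,w)-1\big)\Big)=\sum_wv\Big(\big(g\,S(\mathbf a,w)\,\overline{S'(\mathbf a,w)}\big)^2\Big)\geq0. \]

\emph{Binary encoding.} Let $n=2^\nu$ and identify $[n]$ with $\mathbb F_2^\nu$. By the Gilbert-Varshamov bound there is a constant $\delta>0$ and, for large $\nu$, a linear surjection $\rho:\mathbb F_2^\nu\to\mathbb F_2^{\nu'}$ with $\nu'\geq\delta\nu$ whose row space has minimum distance at least $\delta\nu$. Let $\sigma$ be a right inverse of $\rho$ and put $n'=2^{\nu'}$. Let $v'$ be given by Lemma~\ref{lem:psd} on the universe $\mathbb F_2^{\nu'}$, with $d=\nu^2$ and $e=\Theta(\nu/\log\nu)$.

A point of $\Omega_{n'}$, with relations $R'$ and functions $f'_S$, defines a random assignment to the binary variables. Put $R(\mathbf a)=R'(\rho\mathbf a)$. Let the witness for $(S,\mathbf a)$ be $\sigma f'_S(\rho\mathbf a)+\xi_{S,\mathbf a}$, where the $\xi_{S,\mathbf a}$ are independent and uniform in $\ker\rho$. Each binary variable depends on just one cell of $\Omega_{n'}$. By Lemma~\ref{lem:cells} we may therefore define $v(G)=v'(\E_\xi G)$ for $\deg G\leq n'/r$, which is far more than we need.

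If a binary violation $V$ is true, then so is the violation $V'$ of the clause instance obtained by applying $\rho$. Hence $\E_\xi(GV)=V'\,\E_\xi(GV)$, and $v(GV)=0$.

Now let $\deg g\leq D=\lfloor\delta\nu e/2\rfloor$. Write $g=\sum_\alpha g_\alpha\chi_\alpha$, where the $\chi_\alpha$ are $\pm1$ characters of the witness bits, of weight at most $D$, and the $g_\alpha$ involve only the other variables. Say that $\alpha\sim\beta$ if the restriction of $\alpha+\beta$ to each witness lies in the row space of $\rho$. If $\alpha\not\sim\beta$ then $\E_\xi\chi_\alpha\chi_\beta=0$. If $\alpha\sim\beta$ then $\chi_\alpha\chi_\beta$ is independent of $\xi$ and involves at most $2D/(\delta\nu)\leq e$ witnesses. Choosing one representative $\beta$ from each class, we get
\[ \E_\xi\,g^2=\sum_\beta\Big(\sum_{\alpha\sim\beta}g_\alpha\chi_\alpha\chi_\beta\Big)^2. \]
Each inner sum is a polynomial on $\Omega_{n'}$ whose monomials have at most $D+e\leq d$ atoms, at most $e$ of them Skolem. So $v(g^2)\geq0$. By (\ref{eq:clause}), $v$ is a Lasserre valuation of rank $D-O(\nu)=\Omega(\nu^2/\log\nu)$.
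\end{proof}

The Least Number Principle asks for an irreflexive, transitive relation in which every element has a predecessor. It is equality-free and holds in $(\mathbb Z,<)$.

\begin{cor}\label{cor:lnp}
The rank of \LNP, in Lasserre and hence in \SA, is $\Omega(\lambda(n))$ in the functional encoding and $\Omega(\lambda(n)\log n)$ in the binary encoding.
\end{cor}

In the proof of the contrary claim \cite[Theorem 8]{DGM}, symmetry is used to replace $\sum_{k\neq i,j}S_{k,j}P_{i,j}$ by $(n-2)S_{k,j}P_{i,j}$, and the resulting equation is then lifted by $S_{k,j}$. The two expressions have the same value at a symmetric point, but their products with $S_{k,j}$ need not. The polynomial bound on \emph{size} is unaffected, as it already holds in Resolution \cite{DGaM}.

\begin{thm}\label{thm:list}
There is an equality-free principle with no finite models whose rank, in each of the three systems, is $\Theta(\lambda(n))$ in the functional encoding and $\Theta(\lambda(n)\log n)$ in the binary encoding.
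\end{thm}
\begin{proof}
Read $R(u,j,a)$ as saying that entry $j$ of the list $u$ is $a$. The axioms are
\begin{gather*}
x<sx,\qquad x<y\to x<sy,\qquad\neg\big(R(u,j,a)\wedge R(u,j,a')\wedge a<a'\big),\\
R(\mathsf{cons}(a,u),0,a),\qquad R(u,j,a)\to R(\mathsf{cons}(a',u),sj,a).
\end{gather*}
They hold in $\mathbb N$ under any coding of lists, so Theorem~\ref{thm:free} gives the lower bounds. As in Part 1 of that theorem, it suffices to prove the upper bound for the functional encoding in \SA.

Choose $b=O(\lambda(n))$ with $b^b>n$, and suppose that $v$ is a valuation whose rank is a large multiple of $b$. Write $\underline a$ for the numeral $s^a0$. For $w\in\{0,\ldots,b-1\}^b$, let $\theta_w(x)$ be $\bigwedge_{j<b}R(x,\underline j,\underline{w_j})$. Since the numerals are shared, it has size $O(b)$.

For $a\neq a'$, the atoms $R(x,\underline j,\underline a)$ and $R(x,\underline j,\underline{a'})$ together contradict $O(b)$ instances of the axioms. So (L1) and (L2) give $\sum_{a<b}v[\theta\wedge R(x,\underline j,\underline a)]\leq v[\theta]$ for each $\theta$ of size $O(b)$. Using this for each $j$ in turn, we get $\sum_wv[\theta_w(x)]\leq1$ for every $x\in[n]$.

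On the other hand, let $t_w$ be the term that lists the numerals of $w$. Each conjunct of $\theta_w(t_w)$ follows from $O(b)$ instances, so its negation has value $0$. By the union bound, $v[\theta_w(t_w)]=1$. Hence $\sum_xv[\theta_w(x)]\geq\sum_xv[t_w=x\wedge\theta_w(x)]=1$. Summing over $w$ gives $b^b\leq n$, a contradiction. In particular there is no model of size $n$.
\end{proof}

\section{The gap for arbitrary principles}\label{sec:general}

We now allow equality, and consider the unary and functional encodings. For a fixed rank, symmetry leaves a problem of bounded size in which $n$ is merely a parameter.

\begin{lem}\label{lem:stable}
Fix a principle, an encoding and a system. Whether a valuation of rank $d$ exists is independent of $n$ for $n\geq n_0(d)$, where
\[ n_0(d)=2^{2^{O(d\log d)}}\ \text{ for \SA},\qquad n_0(d)=2^{2^{2^{O(d\log d)}}}\ \text{ for \SA+Squares and Lasserre}. \]
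\end{lem}
\begin{proof}
Let $n$ be at least a large multiple of $d$. By averaging, we need only consider valuations that are invariant under permutations of $[n]$. Only the monomials of degree at most $2d+1$ matter. They fall into $2^{O(d\log d)}$ orbits, which do not depend on $n$, and we take one unknown for each orbit.

Up to symmetry there are $O(1)$ axioms $q$. We may assume that each is invariant under the permutations fixing $[r']$ pointwise, for a constant $r'$. Up to symmetry there are also $2^{O(d\log d)}$ conditions $v(Tq)\geq0$ with $T$ a term. By Lemma~\ref{lem:sym}, the conditions $v(g^2q)\geq0$ say that the matrix $v(\pat\psi\pat{\psi'}q)$ is positive semidefinite, where $\psi,\psi'$ range over the patterns with $k=rd+r'$.

Expand each $v(Tq)$ and each matrix entry, grouping the summands according to which elements coincide. The result is a linear form in the unknowns. Its coefficients are integer polynomials in $n$, of degree $O(d)$ and with coefficients of size $2^{O(d\log d)}$. So the whole problem has a description of size $N=2^{O(d\log d)}$, with $n$ as a parameter.

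For \SA\ the problem is a system of linear inequalities. By Farkas' lemma and Cramer's rule, its solvability is determined by the signs of the minors of its augmented matrix. These are integer polynomials in $n$ with coefficients at most $2^{N^{O(1)}}$. By Cauchy's bound on roots, none changes sign beyond $2^{N^{O(1)}}$.

For the other two systems, express each semidefiniteness condition as $M=BB^{\mathsf T}$ with new unknowns $B$. We obtain an existential formula over the reals, with $N^{O(1)}$ quantified variables and one free variable $n$. We now use effective quantifier elimination \cite[Theorem 14.16]{BPR}. It says that an existential formula with $j$ quantified variables and one free variable, in integer polynomials of degree at most $D\geq2$ and bit size at most $\tau$, is equivalent to a quantifier-free formula in integer polynomials of bit size $\tau D^{O(j)}$. Here that bit size is $2^{N^{O(1)}}$, so the truth value is constant beyond $2^{2^{N^{O(1)}}}$.
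\end{proof}

\begin{cor}\label{cor:gap}
Let $\PC$ be any principle, in the unary or the functional encoding.
\begin{enumerate}
\item Its \SA\ rank is either $O(1)$ or $\Omega(\lambda(\log n))$.
\item Its rank in \SA+Squares, and likewise in Lasserre, is either $O(1)$ or $\Omega(\lambda(\log\log n))$.
\end{enumerate}
Each bound holds for all large $n$. If $\PC$ has arbitrarily large finite models, then the second alternative holds in each case.
\end{cor}
\begin{proof}
If for some $d$ there is no valuation of rank $d$ at $n=n_0(d)$, then the rank is at most $d$ for all large $n$. Otherwise the rank exceeds $d$ whenever $n\geq n_0(d)$. A finite model gives valuations of every rank.
\end{proof}

To see that these bounds are tight, we use $O(b)$ cells to address any one of $b^b$ sets. Each set is twice as large as the one before, or else its square. A static refutation can follow the whole chain, although each of its terms sees only one link.

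\begin{thm}\label{thm:tight}
There are principles $\mathrm{Dbl}$ and $\mathrm{Sq}$ with no finite models such that:
\begin{enumerate}
\item the \SA\ rank of $\mathrm{Dbl}$ in the functional encoding is $\Theta(\lambda(\log n))$;
\item the rank of $\mathrm{Sq}$ in \SA+Squares and in Lasserre, in both the unary and the functional encodings, is $\Theta(\lambda(\log\log n))$.
\end{enumerate}
\end{thm}
\begin{proof}
We first define principles $\mathrm{Dbl}_\varepsilon$ and $\mathrm{Sq}_\varepsilon$, for $\varepsilon\in\{0,1\}$. They have function symbols $0,s,\mathsf m,\mathsf p,\pi_1,\pi_2$, a unary relation $Z$, and a binary relation written $x\in A_u$. Let $B_u$ stand for $A_0$ in $\mathrm{Dbl}_\varepsilon$ and for $A_u$ in $\mathrm{Sq}_\varepsilon$. The axioms are
\begin{gather}
\mathsf m(y,0,0)=0,\qquad\mathsf m(y,sa,u)=s\,\mathsf m(y,a,u),\qquad\mathsf m(y,0,su)=\mathsf m(y,y,u),\label{eq:arith}\\
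0\neq s0,\qquad x\in A_0\leftrightarrow(x=0\vee x=s0),\qquad\neg Z(0),\qquad Z(u)\to Z(su),\label{eq:begin}\\
\neg Z(u)\to\Big(\big(x\in A_u\wedge y\in B_u\wedge\mathsf p(u,x,y)=w\big)\leftrightarrow\big(w\in A_{su}\wedge\pi_1(u,w)=x\wedge\pi_2(u,w)=y\big)\Big),\label{eq:step}\\
Z(u)\to x\in A_u\ \ (\text{if }\varepsilon=0),\qquad Z(u)\to(x\in A_u\leftrightarrow x\neq0)\ \ (\text{if }\varepsilon=1).\label{eq:stop}
\end{gather}
Thus $\mathsf m(y,a,u)$ behaves like $a+yu$, and $A_{su}$ is in bijection with $A_u\times B_u$ until $Z$ stops the process. We also include the clauses $S(\mathbf x,w)\wedge S(\mathbf x,w')\to w=w'$ for all Skolem symbols. Let $\alpha_i=2^{i+1}$ in the doubling case and $\alpha_i=2^{2^i}$ in the squaring case.

For each $i\geq1$ there is a model of size $n=\alpha_i+\varepsilon$. On $\{0,\ldots,n-1\}$, put $sa=\min(a+1,n-1)$ and $\mathsf m(y,a,u)=\min(a+yu,n-1)$. Let $Z(u)$ hold when $u\geq i$. Take $A_0=\{0,1\}$, take any $A_u$ of size $\alpha_u$ for $0<u<i$, and let (\ref{eq:stop}) define the rest. The bijections in (\ref{eq:step}) then exist.

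Let $\mathrm{Dbl}$ be the conjunction of $\mathrm{Dbl}_0$ and $\mathrm{Dbl}_1$ over disjoint signatures, and define $\mathrm{Sq}$ in the same way.

\emph{Lower bounds.} Each conjunct has arbitrarily large finite models. By Corollary~\ref{cor:gap}, it has valuations of the stated rank for all large $n$. The product of valuations on disjoint sets of variables is again a valuation. For terms this is immediate, and for squares the matrices concerned are principal submatrices of tensor products of positive semidefinite matrices.

\emph{Upper bounds.} As the $\alpha_i$ are even, we can fix $\varepsilon$ so that $n-\varepsilon$ is not among them. We refute that conjunct, which also shows that there is no model of size $n$.

An \SA+Squares valuation for the unary encoding is also one for the functional encoding, with a constant loss in rank. Indeed, the added clauses give $v(T(1-\sum_wS(\mathbf a,w)))=v(T^2(1-\sum_wS(\mathbf a,w))^2)\geq0$. So we may work in the functional encoding.

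Let $b\geq2$ be least such that $\alpha_L>n$, where $L=b^b-1$. Then $b=O(\lambda(\log n))$ in the doubling case and $b=O(\lambda(\log\log n))$ in the squaring case. Suppose that $v$ is a valuation whose rank is a large multiple of $b$. For $0\leq i\leq L$, with digits $i_0,\ldots,i_{b-1}$ in base $b$, let
\[ t_i=\mathsf m\big(\underline b,\underline{i_0},\mathsf m(\underline b,\underline{i_1},\ldots\mathsf m(\underline b,\underline{i_{b-1}},0)\ldots)\big). \]
This term has size $O(b)$. The equations $t_0=0$ and $t_{i+1}=st_i$ each follow from instances of (\ref{eq:arith}) of total size $O(b)$, since every carry takes two instances.

Put $z_i=[Z(t_i)]$ and $X_i=\sum_x[x\in A_{t_i}]$. Let $Y_i=2$ in the doubling case and $Y_i=X_i$ in the squaring case. Write $P\equiv Q$ if $v(GP)=v(GQ)$ for all $G$ of degree $O(b)$. From (L2) and (\ref{eq:begin})--(\ref{eq:stop}) we get
\[ z_0\equiv0,\quad z_i\equiv z_iz_{i+1},\quad X_0\equiv2,\quad(1-z_i)X_{i+1}\equiv(1-z_i)X_iY_i,\quad z_iX_i\equiv(n-\varepsilon)z_i. \]
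The fourth comes from summing the indicators of the two sides of (\ref{eq:step}) over $x,y,w$. All degrees here and below are $O(b)$, uniformly in $i$.

Let $T_j=(1-z_{j-1})z_j$ for $1\leq j\leq L$, and let $T_*=1-z_L$. Then $1\equiv T_*+\sum_jT_j$, so it is enough to show that each of these has value $0$. Let $T$ be one of them, taking $j=L$ if $T=T_*$.

We have $v(Tz_i)\leq v(Tz_{i+1})$ by (L1), and $Tz_{j-1}=0$ or $Tz_j=0$. So $v(Tz_i)=0$ for all $i<j$. Since $0\leq v(Tz_iG)\leq v(Tz_i)$ for terms $G$, it follows that $Tz_i\equiv0$. Hence $TX_{i+1}\equiv TX_iY_i$ for $i<j$. We claim that
\begin{equation}\label{eq:count}
v(TX_j)=\alpha_j\,v(T).
\end{equation}
In the doubling case this is immediate. In the squaring case the form $(P,Q)\mapsto v(TPQ)$ is positive semidefinite, and we show by induction that $v(T(X_i-\alpha_i)^2)=0$ for $i\leq j$. This holds for $i=0$, and
\[ v\big(T(X_{i+1}-\alpha_{i+1})^2\big)=v\big(T\cdot(X_i-\alpha_i)\cdot(X_i-\alpha_i)(X_i+\alpha_i)^2\big), \]
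which is $0$ by Cauchy-Schwarz and the inductive hypothesis. One more use of Cauchy-Schwarz gives (\ref{eq:count}).

If $T=T_j$ then also $v(TX_j)=(n-\varepsilon)v(T)$, and $n-\varepsilon\neq\alpha_j$. If $T=T_*$ then $v(TX_L)\leq n\,v(T)$ by (L1), and $n<\alpha_L$. In both cases $v(T)=0$, and so $v(1)=0$, a contradiction.
\end{proof}

\section{\SA+Squares and Lasserre}

The two systems with squares have the same gaps, but they can be far apart on a given formula. Consider the functional Pigeonhole Principle, padded with a dummy existential quantifier. For $i\in[n+1]$ and $w,j\in[n]$, its clauses are
\[ \textstyle\bigvee_wS_{i,w},\qquad\overline S_{i,w}\vee\bigvee_jP_{i,j},\qquad\overline P_{i,j}\vee\overline P_{i',j}\ \ (i\neq i'),\qquad\overline P_{i,j}\vee\overline P_{i,j'}\ \ (j\neq j'). \]

\begin{thm}\label{thm:sep}
These formulae have Lasserre rank $O(1)$ and, for $n\geq9$, rank greater than $n/3$ in \SA+Squares.
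\end{thm}
\begin{proof}
Suppose that $v$ is a Lasserre valuation of large constant rank, and put $g=1-\sum_jP_{i,j}$. Modulo the violations of the last clauses, $g^2=g$. Multiplying the second axiom by $g^2$ gives $v(gS_{i,w})\leq0$. Multiplying the first by $g^2$ gives $v(g)\leq\sum_wv(gS_{i,w})\leq0$. So $\sum_jv(P_{i,j})\geq1$ for each pigeon $i$. As in \cite{GHP}, squaring $1-\sum_iP_{i,j}$ gives $\sum_iv(P_{i,j})\leq1$ for each hole $j$, and we have a contradiction.

For the lower bound, match $n$ of the pigeons to the holes uniformly at random. For each matched pigeon $i$, make $S_{i,w}$ true for a uniformly random pair of indices $w$, and make all other $S$ variables false. Let $v$ be the expectation. It is non-negative on squares, and all clauses but the first kind always hold. The polynomial $\sum_wS_{i,w}-1$ is $1$ if $i$ is matched and $-1$ if not. So we must show, for each term $T$ with at most $n/3$ literals, that $i$ is matched in at least half of the outcomes satisfying $T$.

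Take an outcome that satisfies $T$ and leaves $i$ unmatched. There are at least $n/3$ matched pigeons $i'$ such that $T$ mentions neither $i'$ nor its hole. Unmatch such an $i'$ and give its hole to $i$, along with a pair of indices that $T$ does not mention. There are at least $\frac13\binom n2$ such pairs, and the new outcome satisfies $T$. Each new outcome arises in at most $\binom n2$ ways, since only the old pair of $i'$ has been lost. As $n/9\geq1$, the claim follows.
\end{proof}

\section{Conclusion}

Without equality, squares do not change which first-order principles are easy, and the polynomial gap of \SA\ persists in Lasserre. With equality, Lasserre can count, and the gap shrinks to one that is triply logarithmic.

Several questions remain. We have no model-theoretic description of the principles with equality that have bounded Lasserre rank, and no tight gap for their binary encodings. We have made no attempt to optimise the exponent in Theorem~\ref{thm:free}. It would also be interesting to know whether its polynomial bound extends to all sentences that have a model with trivial definable closure, which is the condition of \cite{AFP}.

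\end{document}
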